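\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\e{\mathrm{e}}
\def\xs{x_\star}
\def\At{\tilde A}
\def\vt{\vartheta}
\def\cL{\mathcal{L}}

\begin{document}
\title{Memory Limits for Solving Linear Systems with\\ Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consistent, well-conditioned linear system in $n$ unknowns can be solved to relative squared error $\epsilon$ from $O(n\log(1/\epsilon))$ rows while storing a single vector. When entries of the matrix are missing at random, the mSGD method of Ma and Needell uses order $n/\epsilon$ rows. We prove that, for random sign matrices, this exponential loss is caused by limited memory. With right hand sides given to $\Theta(n)$ bits, $O(n)$ incomplete rows and $O(n^2)$ bits of memory suffice to recover every missing entry and solve the system. With $cn^2$ bits, every one-pass method needs $\Omega(n/\epsilon)$ rows, so mSGD is optimal. With exact right hand sides, about $n/p$ rows can be completed in polynomial time, where $p$ is the observation probability, and the same lower bound holds for methods with $cn^{3/2}$ bits.
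\end{abstract}

\section{Introduction}

Two difficulties often arise together when solving a linear system. The matrix may be too large to store, and some of its entries may never have been recorded. Row-action methods such as Randomized Kaczmarz (RK)~\cite{sv} address the first, since they read one row at a time and keep only the current iterate. Imputation and matrix completion address the second, usually by working with many rows at once. Ma and Needell~\cite{mn} treated both with mSGD, a stochastic gradient method whose update is corrected for the missing entries.

Let $A$ be an $m\times n$ matrix, and let $D$ be a binary mask whose entries are independent and equal to $1$ with probability $p$. For consistent systems, their problem is
\begin{equation}\label{eq:problem}
\begin{split}
&\text{Given } \At=D\circ A \text{ and } b=A\xs,\\
&\text{Find } \xs .
\end{split}
\end{equation}
When $p=1$, RK converges linearly. When $p<1$, mSGD stalls at a convergence horizon if its step size is fixed, and has squared error of order $1/m$ if its step sizes decrease, even though $b$ contains no noise. One would like to know whether this is a weakness of the method, a loss of information, or the price of having little memory. We answer the question for random sign matrices, which may be thought of as surveys with yes/no questions.

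\textbf{Contributions.} We show that no information about $\xs$ is lost: the right hand side lets one complete the full-rank matrix $A$ exactly from $O(n)$ rows. Our main result is that no method with small memory can exploit this, however much computation it spends on each row. Such a method improves on mSGD by at most a constant factor. Small memory alone therefore costs at most a factor $\log(1/\epsilon)$ in rows, missing data alone costs a constant factor, and the two together cost a factor $1/\epsilon$.

\subsection{Iterative Methods and Memory}

The correction used by mSGD has been extended to averaged iterates~\cite{sbdj} and to other patterns of missing data~\cite{ds,hms}. Minimax lower bounds for regression with missing covariates are also known; see~\cite{rb} and its references. They apply to all estimators and do not involve memory. By Theorem~\ref{thm:exact}, no bound of that kind can explain the rate of mSGD in our model.

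Raz~\cite{raz16} proved that solving random equations over $\mathbb F_2$ requires quadratic memory or exponentially many equations. For well-conditioned real systems with complete rows, the effect of memory is much smaller. Sharan, Sidford and Valiant~\cite{ssv} showed that $n^2/4$ bits force $\Omega(n\log\log(1/\epsilon))$ Gaussian rows. This was recently improved to $\Omega(n\log(1/\epsilon))$~\cite{oai}, which RK attains. Our separation is exponentially larger as a function of the number of correct digits. Memory lower bounds have also been obtained for testing a mean from data that are missing \emph{not} at random~\cite{mst}. Here the mask is independent of the data.

Several ingredients are borrowed. The lattice step of Algorithm~\ref{alg} is the orthogonal lattice method of Nguyen and Stern~\cite{ns} for hidden subset sums. Lattice reduction was applied to other regression problems in~\cite{hss,gkz}. Our lower bound compares two streams one row at a time, in the spirit of Nisan and Zuckerman~\cite{nz}. For exact right hand sides it also adapts the truncation and high-moment potential of Raz~\cite{raz17} and Garg, Raz and Tal~\cite{grt}. Their theorems do not apply directly, because our observations have singular likelihoods and do reveal the leading digits of $\xs$. The main new estimates are Lemmas~\ref{lem:smooth} and~\ref{lem:jump}.

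\textbf{Outline.} Section~\ref{sec:main} gives the model, the exact method and the main results. Section~\ref{sec:concl} concludes, and the proofs are in the Appendix.

\section{Solving Linear Systems with Missing Data and Limited Memory}\label{sec:main}

Fix $p\in(0,1)$. In a \emph{random sign system}, the entries of $A$ are independent uniform signs, $\xs\sim N(0,I_n)$, and $A,D,\xs$ are independent. The rows have identity covariance. We say that $b$ has \emph{precision} $L$ if we are given the vector $\bar b$ obtained by rounding its entries to multiples of $2^{-L}$. Precision $L=\infty$ means $\bar b=b$.

An \emph{$M$-bit solver} has at most $2^M$ states. It starts in a fixed state, reads each row once, and updates its state by
\[
v_k=\Gamma_k(v_{k-1},\At_k,\bar b_k),\qquad k=1,\dots,m .
\]
Its output $\hat x$ is a function of $v_m$. The maps are arbitrary measurable functions and may be randomized. Only the state carried between rows is charged. A single pass is also the setting in which mSGD is analyzed for a fixed mask. The \emph{error} of a solver is $\frac1n\E\|\hat x-\xs\|^2$.

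\textbf{Notation.} Let $q=1-p$. Let $O_j$ be the set of rows in which column $j$ is observed, and let $A_{O_j}$ consist of those rows of $A$. We write $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}$ for the smallest singular value. Positive constants $c,C$ may depend on $p$ and on the fixed parameters $K,\delta$ below, and $n$ is large in terms of these.

\subsection{The method}

Suppose $A$ has integer entries. An integer vector $u$ with $u^TA=0$ also satisfies $u^Tb=0$. For generic $\xs$ the converse holds, so the integer relations among the entries of $b$ reveal the column space of $A$. A column of $A$ is then determined by about $n$ of its entries. This gives Algorithm~\ref{alg}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\Procedure{}{$\At,D,\bar b,L$}
\State Compute an LLL-reduced basis of $\{(u,\,2^Lu^T\bar b):u\in\Z^m\}$
\State Let $V\subset\R^m$ be the orthogonal complement of the first $m-n$ vectors $u$
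\For{$j=1,\dots,n$}
\State Let column $j$ of $\hat A$ be the vector of $V$ that matches column $j$ of $\At$ on $O_j$
\EndFor
\State Output $\hat A$ and $\hat x=\hat A^\dagger\bar b$
\EndProcedure
\end{algorithmic}
\caption{Completion from the Right Hand Side}\label{alg}
\end{algorithm}

For comparison, mSGD is the iteration $x_k=\mathcal P_{\mathcal W}(x_{k-1}-\alpha_kg_k(x_{k-1}))$, where $\mathcal P_{\mathcal W}$ projects onto a ball and
\begin{equation}\label{eq:msgd}
g_k(x)=p^{-2}\At_k^T(\At_kx-p\bar b_k)-qp^{-2}\,\mathrm{diag}(\At_k^T\At_k)\,x .
\end{equation}

\subsection{Main Results}

The first theorem shows that the missing entries can be recovered without a low-rank assumption. Part (a) is efficient. Part (b) needs fewer digits but uses exhaustive search.

\begin{theorem}\label{thm:exact}
Consider~\eqref{eq:problem} with $A$ and $D$ fixed and $\xs\sim N(0,I_n)$. Each of the following holds with probability at least $1-2^{-m}$.
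\begin{enumerate}
\item[(a)] Suppose $A$ has integer entries of magnitude at most $h$, every $A_{O_j}$ has rank $n$, and $Cm(m+n\log(nh))\le L<\infty$. Then Algorithm~\ref{alg} returns $\hat A=A$ in time polynomial in $m$ and $L$.
\item[(b)] Suppose $A$ is a sign matrix, $\sigma_{\min}(A_{O_j})\ge1$ for every $j$, and $L\ge5m$. Then $A$ is the only sign matrix $A'$ with $D\circ A'=\At$ and $\min_x\|A'x-\bar b\|_\infty\le2^{-L}$.
\end{enumerate}
For a random sign system, the conditions on $A_{O_j}$ hold with probability $1-e^{-cn}$ when $m=\lceil(1+\delta)n/p\rceil$ in (a), for any fixed $\delta>0$, and when $m=\lceil Cn\rceil$ in (b).
\end{theorem}

If $b$ is exact, one can round it, recover $A$, and then obtain $\xs=A^\dagger b$ exactly. The next theorem, which is our main result, shows that a solver with small memory gains essentially nothing from these digits.

\begin{theorem}\label{thm:lower}
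For every $p\in(0,1)$ and $K\ge1$ there is $c>0$ with the following property. For all large $n$ and every $m$, any $M$-bit solver for a random sign system satisfies
\[
\frac1n\,\E\|\hat x-\xs\|^2\ \ge\ \frac{c\,n}{n+m}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $L\le Kn$ and $M\le cn^2$;
\item[(b)] $L$ is arbitrary, possibly infinite, and $M\le cn^{3/2}$.
\end{enumerate}
\end{theorem}

Together, the two theorems locate an abrupt change at quadratic memory.

\begin{corollary}\label{cor}
Consider random sign systems with $L=Kn$, where $K$ is a sufficiently large fixed integer. Let $e^{-cn}\le\epsilon\le c$. The least number of rows with which an $M$-bit solver can reach error $\epsilon$ is
\[
\Theta(n/\epsilon)\quad\text{if } Cn\log(n/\epsilon)\le M\le cn^2,
\qquad\qquad O(n)\quad\text{if } M\ge Cn^2 .
\]
In the first range, mSGD attains the optimal order.
\end{corollary}

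\textbf{Comparison with complete data.} When $p=1$, RK has error $(1-1/n)^m$ on these systems~\cite{sv}. Theorem~\ref{thm:lower} shows that no modification of RK keeps this rate in small memory once a fixed fraction of the entries is missing. This includes methods with momentum, variance reduction or online imputation.

\begin{remark}
The proof of Theorem~\ref{thm:lower} shows that a small solver cannot distinguish $b$ from a slightly noisy copy of $b$. Given $\xs$, the unseen part of $b_k$ is a signed sum of about $qn$ numbers, so its law is discrete. To notice this, the solver must know a \emph{resonance}: a scaling that brings many coordinates of $\xs$ close to integers (Lemma~\ref{lem:smooth}). At precision $O(n)$, with high probability no relevant resonance exists. At infinite precision resonances exist by Dirichlet's theorem, and we prove that the solver cannot find one.
\end{remark}

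\section{Conclusion}\label{sec:concl}

For random sign systems with missing entries, the rate of mSGD is the best possible in small memory, while a solver with quadratic memory needs only $O(n)$ rows. The advantage of large memory depends on accurate right hand sides: by Lemma~\ref{lem:noisy}, noise of size $e^{-cn}$ removes it. The memory threshold is determined up to constants at linear precision. For exact right hand sides we have only placed it between $n^{3/2}$ and $n^2$. Closing this gap and allowing several passes over the data remain open.

\section{Appendix}

We begin with six lemmas for Theorem~\ref{thm:lower}. Fix an integer $B$ and then a number $\gamma\in(0,q/300]$ such that
\[
2(3/B)^{q/8}\le e^{-(K+5)},\qquad \cos\big(\pi/(2B)\big)^{q/4}\le e^{-10\gamma}.
\]
Set
\[
\tau=e^{-\gamma n},\qquad
\Lambda=\begin{cases}\lfloor e^{c_0n}\rfloor&\text{in case (a)},\\ \lfloor e^{c_0\sqrt n}\rfloor&\text{in case (b)},\end{cases}
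\qquad \vt=\Lambda^{-4},\qquad N=4n^2 .
\]
The constant $c_0>0$ is chosen last and is small in terms of $p$ and $K$. Thus every fixed power of $n$ is at most $\Lambda$, and each of the finitely many fixed powers of $\Lambda$ used below is at most $\tau^{-1/8}$.

We work with $y=\xs/N$ on the torus $\T^n$, where $\T=\R/\Z$. Let $\lambda$ be the uniform measure on $\T^n$, and put $\e(t)=\exp(2\pi\sqrt{-1}\,t)$. Write $|\nu|$ for the total mass of a measure $\nu$. Call $\nu$ \emph{spread} if $|\nu|\le1$ and $\nu\le\Lambda^{12n}\lambda$.

A \emph{sample} is $z=(\omega,\beta)$, where $\omega\in\{0,\pm1\}^n$ is a masked copy of a random sign vector $a$ and $\beta=a\cdot y\in\T$. Let $P_y$ be its law. Let $\kappa$ be the law under which $\omega$ has the same distribution and $\beta$ is independent and uniform. Let $J$ be the set of zeros of $\omega$, and call $\omega$ \emph{typical} if $|J|\ge qn/2$. By Chernoff's bound this fails with probability at most $e^{-qn/8}\le\tau^{10}$. For $\xi\in\Z$ define
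\[
\varphi_{y,\omega}(\xi)=\E[\e(\xi\beta)\mid y,\omega]=\e(\xi\,\omega\cdot y)\prod_{j\in J}\cos(2\pi\xi y_j).
\]
Say that $j$ is \emph{aligned} for $\xi$ if $2\xi y_j$ is within $1/(2B)$ of an integer. The \emph{resonance set} $R_\xi$ consists of those $y$ with at least $qn/4$ aligned indices. Note that $R_0=\T^n$. By the choice of $\gamma$,
\begin{equation}\label{eq:decay}
|\varphi_{y,\omega}(\xi)|\le\tau^{10}\qquad\text{if $\omega$ is typical and } y\notin R_\xi .
\end{equation}

\begin{lemma}\label{lem:rows}
Let $a_1,\dots,a_r$ be independent uniform vectors in $\{\pm1\}^k$, and let $\mathcal I$ be the event that they are linearly independent.
\begin{enumerate}
\item[(i)] For $\phi\ge0$, $\ (\E\phi(a_1)-2^{r-k}\max\phi)_+^r\le\E[1_{\mathcal I}\prod_i\phi(a_i)]$.
\item[(ii)] Fix linearly independent $a_1,\dots,a_r$ and let $y$ be uniform on $\T^k$. There is a set $F$ of $k-r$ coordinates such that $(a_i\cdot y)_{i\le r}$ is uniform on $\T^r$ and independent of $y_F$.
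\end{enumerate}
\end{lemma}
\begin{proof}
A subspace of dimension at most $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ sign vectors~\cite{odl}. Integrating over $a_r,\dots,a_1$ in turn gives (i). For (ii), take $F$ to be the complement of the columns of a nonsingular minor. Given $y_F$, the map from the other coordinates to $(a_i\cdot y)_i$ is a translate of a surjective homomorphism of $\T^r$.
\end{proof}

Call integers $\xi_1,\dots,\xi_d$ \emph{dissociated} if $\sum n_i\xi_i\ne0$ for every nonzero integer vector with all $|n_i|\le B$. If a dissociated family has fewer than $d$ members, at most $(2B+1)^d$ integers fail to extend it to a larger one. The next lemma is a version of the classical Riesz product argument.

\begin{lemma}\label{lem:diss}
Let $\xi_1,\dots,\xi_d$ be dissociated and let $F\subset\{1,\dots,n\}$. Under $\lambda$, the probability that every $\xi_i$ has at least $qn/8$ aligned indices in $F$ is at most $e^{-(K+5)nd}$. In particular, $\lambda(\bigcap_iR_{\xi_i})\le e^{-(K+5)nd}$.
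\end{lemma}
\begin{proof}
The Fej\'er kernel $\mathcal F(t)=B^{-1}(\sin\pi Bt/\sin\pi t)^2$ has mean $1$ and degree $B-1$, and is at least $B/3$ for $|t|\le1/(2B)$. Dissociation gives $\int_\T\prod_{i\in I}\mathcal F(2\xi_it)\,dt=1$ for every $I$. Hence a given index is aligned for all $\xi_i$, $i\in I$, with probability at most $(3/B)^{|I|}$. The coordinates are independent, so a union bound over alignment patterns gives $2^{nd}(3/B)^{qnd/8}$.
\end{proof}

Define the low-frequency part of $P_y$ by
\[
h_y(\omega,\beta)=1\{\omega\text{ typical}\}\sum_{|\xi|\le N}\varphi_{y,\omega}(\xi)\,\e(-\xi\beta).
\]
The next lemma says that a bounded test sees only this part unless a resonance is known.

\begin{lemma}\label{lem:smooth}
Let $\nu$ be spread and let $f$ be a measurable function of $z$ with values in $[0,1]$. Write $f_\omega=f(\omega,\cdot)$. Let $\Xi(f)$ be the set of $\xi$ with $|\xi|>N$ and $|\hat f_\omega(\xi)|>\tau^8$ for some $\omega$. Then
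\[
\iint f\,dP_y\,d\nu\le\iint fh_y\,d\kappa\,d\nu+\tau+\tau^{-8}\sup_{\xi\in\Xi(f)}\nu(R_\xi),
\]
where an empty supremum is zero.
\end{lemma}
\begin{proof}
Atypical $\omega$ contribute at most $\tau^{10}$. Fix a typical $\omega$ and write $f_\omega=f_0+f_1+f_2$. Here $f_0$ contains the Fourier terms with $|\xi|\le N$, $f_1$ contains the other terms with coefficient larger than $\tau^8$ in modulus, and $f_2$ is the pointwise remainder. The term $f_0$ gives the integral of $fh_y$. By Parseval's identity, the coefficients of $f_1$ have absolute sum at most $\tau^{-8}$. By~\eqref{eq:decay}, $f_1$ therefore contributes at most $\tau^2+\tau^{-8}\sup_{\xi\in\Xi(f)}\nu(R_\xi)$.

The remainder satisfies $\|f_2\|_2\le1$, $\|f_2\|_\infty\le2\tau^{-8}$, $\hat f_2(0)=0$ and $|\hat f_2|\le\tau^8$. We claim that
\begin{equation}\label{eq:light}
\lambda\big\{y:\ |\E[f_2(\beta)\mid y,\omega]|>3\tau^2\big\}\le\tau^{qn/6}.
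\end{equation}
For small $c_0$, this set then has $\nu$-measure at most $\Lambda^{12n}\tau^{qn/6}\le\tau^{10}$. So $f_2$ contributes at most $5\tau^2$, and the lemma follows.

To prove~\eqref{eq:light}, split $J$ into $J_1,J_2$ with $k=|J_1|\ge qn/5$ and $|J_2|\ge qn/4$. Label $J_1$ as $\{1,\dots,k\}$ and put
\[
w_i(\xi)=|\hat f_2(\xi)|^2\prod_{j\le i}\cos^2(2\pi\xi y_j),\qquad W_i=\sum_\xi w_i(\xi).
\]
The sequence $W_i$ is nonincreasing, $W_0\le1$, and
\[
W_{i+1}=\tfrac12W_i+\tfrac12\sum_\xi w_i(\xi)\cos(4\pi\xi y_{i+1}).
\]
Given $y_1,\dots,y_i$, the last sum has mean zero and variance $\sum_\xi w_i(\xi)^2\le\tau^{16}W_i$. Say that a step fails if $W_i>\tau^8$ and $W_{i+1}>\frac34W_i$. By Chebyshev's inequality, each step fails with conditional probability at most $4\tau^8$. If $W_k>\tau^8$, then at most $8\gamma n/\log(4/3)\le k/2$ steps did not fail. Thus
\[
\lambda\{W_k>\tau^8\}\le2^k(4\tau^8)^{k/2}=(4\tau^4)^k .
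\]
Now fix all coordinates outside $J_2$, with $W_k\le\tau^8$, and set
\[
\phi(t)=\Big|\E_{a}f_2\Big(t+\omega\cdot y+\sum_{j\in J_1}a_jy_j\Big)\Big|.
\]
Then $\|\phi\|_1\le W_k^{1/2}\le\tau^4$. Let $r=\lfloor|J_2|/2\rfloor\ge qn/10$, so that $2^{r-|J_2|}\sup\phi\le2\tau^2$. The two parts of Lemma~\ref{lem:rows} give
\[
\int\big(\E_a\phi(a\cdot y_{J_2})-2\tau^2\big)_+^r\,dy_{J_2}\le\|\phi\|_1^r\le\tau^{4r},
\]
where now $a$ is uniform on $\{\pm1\}^{J_2}$. Hence $\E_a\phi(a\cdot y_{J_2})\le3\tau^2$ outside a set of measure $\tau^{2r}$. Since $(4\tau^4)^k+\tau^{2r}\le\tau^{qn/6}$, this proves~\eqref{eq:light}.
\end{proof}

The next lemma is needed only in case (b). It limits how much one sample can raise the probability of a resonance. For spread $\nu$, the law of $z$ is absolutely continuous with respect to $\kappa$, so we may disintegrate
\[
\nu(dy)P_y(dz)=\nu_z(dy)\kappa(dz).
\]
Let $H=\Lambda^{C_0}$, where $C_0=5\log(2B+1)+300/q$.

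\begin{lemma}\label{lem:jump}
If $\nu$ is spread, there are measures $\nu'_z\le\nu_z$ with $\int(|\nu_z|-|\nu_z'|)\,d\kappa\le2\vt$ such that
\[
\nu_z'(E)\le H^2\nu(E)+2\tau
\]
for every $z$ and every union $E$ of at most $\tau^{-9}$ resonance sets.
\end{lemma}
\begin{proof}
Start from $\nu_z$. While some $R_\xi$ has remaining mass greater than $H\nu(R_\xi)+\tau^{10}$, delete the first such set in a fixed ordering of $\Z$ that begins with $0$. Let $\nu_z'$ be the result and $\cL(z)$ the list of deleted frequencies. If $0$ is not deleted then $|\nu_z|\le H+1$. So in all cases $|\cL(z)|\le(H+1)\tau^{-10}\le e^n$. Since $\int\nu_z(R_\xi)\,d\kappa=\nu(R_\xi)$, Markov's inequality gives
\begin{equation}\label{eq:rare}
\kappa\{z:\xi\in\cL(z)\}\le1/H\qquad\text{for each }\xi .
\end{equation}

Put $d=\lceil4\log\Lambda\rceil$, so that $(2B+1)^d/H\le\Lambda^{-300/q}$. A point lying in more than $(2B+1)^d$ of the sets forming $E$ lies in $d$ of them with dissociated frequencies. By Lemma~\ref{lem:diss}, such points have $\lambda$-measure at most $(\tau^{-9}e^{-5n})^d\le\Lambda^{-16n}$. Summing over the sets forming $E$, we obtain
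\[
\nu_z'(E)\le H\sum_\xi\nu(R_\xi)+\tau\le H\big(H\nu(E)+\tau^{-9}\Lambda^{-4n}\big)+\tau\le H^2\nu(E)+2\tau .
\]

It remains to bound the deleted mass, which is $\int G\,d\nu$ with
\[
G(y)=P_y\{z:\ y\in R_\xi\text{ for some }\xi\in\cL(z)\}.
\]
Let $r=\lfloor qn/8\rfloor$. Draw $y\sim\lambda$ and independent samples $z_1,\dots,z_r\sim P_y$. By Lemma~\ref{lem:rows}(i), $\int(G-2^{r-n})_+^r\,d\lambda$ is at most the probability that the underlying rows are linearly independent and that each $\cL(z_i)$ contains some $\xi_i$ with $y\in R_{\xi_i}$. On this event, take a maximal dissociated subfamily of the $\xi_i$. There are two possibilities.

\emph{The subfamily has at least $d$ members.} Condition on the rows and the samples. There are at most $2^re^{nd}$ choices of $d$ frequencies from distinct lists. By Lemma~\ref{lem:rows}(ii), $y_F$ is still uniform for a set $F$ that omits $r\le qn/8$ indices. Membership in $R_\xi$ forces at least $qn/8$ aligned indices in $F$. By Lemma~\ref{lem:diss}, this possibility has probability at most $2^re^{-4nd}\le2^r\Lambda^{-16n}$.

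\emph{The subfamily has fewer than $d$ members.} Then each of the other lists meets a set of at most $(2B+1)^d$ integers determined by the subfamily. By Lemma~\ref{lem:rows}(ii), the law of $(z_i)$ restricted to linearly independent rows is dominated by $\kappa^r$. Take a union bound over the indices of the subfamily and its positions in the lists. By~\eqref{eq:rare} and $r-d\ge qn/10$, the probability is at most $2^re^{nd}\Lambda^{-300(r-d)/q}\le2^r\Lambda^{-16n}$.

Markov's inequality now gives $\lambda\{G>2^{r-n}+\vt\}\le2^{r+1}\Lambda^{-16n}\vt^{-r}\le\Lambda^{-15n}$. Therefore $\int G\,d\nu\le2^{r-n}+\vt+\Lambda^{-3n}\le2\vt$.
\end{proof}

A solver can learn the leading digits of $\xs$, so we condition on them. Partition $\R^n$ into a grid of \emph{cells} of side $N\Lambda^{-8}$. A \emph{noisy sample} is obtained by adding an independent Gaussian of standard deviation $\sigma=\Lambda^{-3}$ to $\beta$. Its density with respect to $\kappa$ is
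\[
g_y(\omega,\beta)=\sum_{\xi\in\Z}e^{-2\pi^2\sigma^2\xi^2}\varphi_{y,\omega}(\xi)\,\e(-\xi\beta).
\]

\begin{lemma}\label{lem:cell}
With probability at least $1-e^{-n/2}$, the cell of $\xs$ lies in $[-n,n]^n$ and has the following properties, where $\mu$ is the law of $y$ given the cell.
\begin{enumerate}
\item[(i)] $\mu\le2\Lambda^{8n}\lambda$, and $\mu(R_\xi)\le e^{-(K+3)n}$ for all $|\xi|>N$.
\item[(ii)] There is a probability density $w$ with respect to $\kappa$, with $\vt/2\le w\le\Lambda^3$, such that every $y$ arising from the cell satisfies $h_y\le(1+\vt)w$ and $\mathrm{TV}(g_y\kappa,w\kappa)\le2\vt$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cell lies in $[-n,n]^n$ except with probability $e^{-cn^2}$. On such a cell the Gaussian density varies by a factor of at most $2$. So $\mu$ is at most twice the uniform law on a cube of side $\Lambda^{-8}$.

If $|\xi|\ge\Lambda^8$, then under that uniform law the variables $2\xi y_j \bmod 1$ are independent with densities at most $2$. Lemma~\ref{lem:diss} gives $\mu(R_\xi)\le2^{n+1}e^{-(K+5)n}$. If $N<|\xi|<\Lambda^8$, the same density bound holds without conditioning, since $2\xi(\xs)_j/N$ is Gaussian with standard deviation at least $2$. Thus $\Pr(y\in R_\xi)\le e^{-(K+4)n}$. Markov's inequality and a union bound give (i), except on cells of total probability $2\Lambda^8e^{-n}$.

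By (i), the cell yields a point $y_0$ that lies outside $R_\xi$ for all $N<|\xi|<\Lambda^8$. Put $w=(g_{y_0}+\vt)/(1+\vt)$, which has the stated bounds. For typical $\omega$, we compare Fourier series and use~\eqref{eq:decay}:
\[
|h_y-g_{y_0}|\le(2N+1)\big(2\pi Nn\Lambda^{-8}+2\pi^2\sigma^2N^2\big)+2\Lambda^8\tau^{10}+\sum_{|\xi|\ge\Lambda^8}e^{-2\pi^2\sigma^2\xi^2}\le\vt .
\]
For other $\omega$ we have $h_y=0$. Hence $h_y\le(1+\vt)w$. Finally, using the same row and mask for $y$ and $y_0$ shows that $\mathrm{TV}(g_y\kappa,g_{y_0}\kappa)\le n\Lambda^{-8}/\sigma\le\vt$, and $\mathrm{TV}(g_{y_0}\kappa,w\kappa)\le\vt$.
\end{proof}

The last lemma shows that noisy systems are hard for every estimator. The idea of bounding Fisher information through a third derivative appears in~\cite{bob}.

\begin{lemma}\label{lem:noisy}
Add independent $N(0,s^2)$ noise to each entry of $b$ in a random sign system, where $\Lambda^{-3}\le s\le1$. Then every estimator has error at least $cn/(n+m)$.
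\end{lemma}
\begin{proof}
Fix $j$. Reveal column $j$ of $A$ and all coordinates $x_l$, $l\ne j$, of $\xs$. Each row then gives $\pm x_j+\zeta$ with a known sign, where $\zeta=\sum_{l\in J\setminus\{j\}}a_lx_l+N(0,s^2)$. Let $f$ be the density of $\zeta/\sqrt n$ given $J$ and these coordinates, and let $I(f)=\int f'^2/f$. We show that $\E I(f)\le C$.

Put $S(u)=\sup_{|v-u|\le1}|f''(v)|$. Since $f(u\pm t)\ge0$, Taylor's formula gives $|f'|\le f/t+tS/2$ for $0<t\le1$. The choice $t^2=f/(f+S)$ yields $f'^2/f\le\frac94(f+S)$. Also $S(u)\le|f''(u)|+\int_{u-1}^{u+1}|f'''|$, so
\[
I(f)\le\tfrac94\big(1+\|f''\|_1+2\|f'''\|_1\big).
\]
Let $\psi$ be the characteristic function of $f$. The inequality $\|g\|_1^2\le\pi\int(1+u^2)g(u)^2\,du$ and Plancherel's theorem give
\[
\|f''\|_1^2+\|f'''\|_1^2\le C\int(1+t^6)(\psi^2+\psi'^2)\,dt .
\]
Now $\psi(t)=e^{-s^2t^2/(2n)}\prod_{l\ne j}\psi_l(t)$, where $\psi_l=\cos(tx_l/\sqrt n)$ for $l\in J$ and $\psi_l=1$ otherwise. These factors are independent, with
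\[
\E\psi_l^2=1-\tfrac q2\big(1-e^{-2t^2/n}\big),\qquad \E\psi_l'^2\le3t^2/n^2 .
\]
By the product rule and the triangle inequality in $L^2$,
\[
\E(\psi^2+\psi'^2)\le C(1+t^2)\exp\big(-s^2t^2/n-c\min(t^2,n)\big).
\]
The expected integral above is thus at most $C+Ce^{-cn}(\sqrt n/s)^9$, which is bounded for small $c_0$. Hence $\E I(f)\le C$.

The van Trees inequality~\cite{gl} states that, in a smooth location model with total Fisher information $I$ and a standard normal prior, every estimator has mean squared error at least $1/(1+I)$. Here $\E I\le Cm/n$. Apply the inequality conditionally on the revealed coordinates, use Jensen's inequality, and sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By averaging, we may assume the solver is deterministic. Choose $c$ so that $2^M\le\Lambda^{n/4}$. An estimate of a standard Gaussian vector that takes at most $2^M$ values has error at least $2^{-2M/n}$, by the rate-distortion bound~\cite[Chapter 10]{ct}. This is at least $\Lambda^{-1/2}$, which proves the theorem for $m>\Lambda$. So let $m\le\Lambda$.

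We feed a sample $(\omega,\beta)$ to the solver by multiplying the representative of $\beta$ in $[-\frac12,\frac12)$ by $N$ and rounding to precision $L$. When $\xs\in[-n,n]^n$, this is its true input. Fix a cell as in Lemma~\ref{lem:cell}. Let $\rho_k$ be the law of the state after $k$ independent samples from $w\kappa$. We will show that the true law of $v_m$ given the cell is close to $\rho_m$.

\textbf{Step 1: truncation.} We construct measures $\nu_{k,v}$ with
\begin{equation}\label{eq:inv}
|\nu_{k,v}|\le1,\qquad \rho_k(v)\,\nu_{k,v}(\cdot)\le\Pr(y\in\cdot\,,\ v_k=v\mid\text{cell}).
\end{equation}
These conditions imply that the total variation distance between $\rho_k$ and the true law of $v_k$ is at most the \emph{lost mass} $1-\sum_v\rho_k(v)|\nu_{k,v}|$.

In case (b), the initial state carries $\mu$. In case (a), it carries $\mu$ with all $R_\xi$, $N<|\xi|\le e^{(K+1)n}$, deleted. This loses at most $2e^{-2n}$. To pass from $k$ to $k+1$, we perform four operations.

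\emph{(1)} Discard the measures at states with $\rho_k(v)<\Lambda^{-2n}$. This loses at most $\Lambda^{-n}$. The remaining measures are at most $\Lambda^{2n}\mu$, so they are spread.

\emph{(2)} In case (b), delete sets $R_\xi$ with $|\xi|>N$ from $\nu_{k,v}$, one at a time, as long as one has remaining mass above $\tau^9$. The deleted set $E_{k,v}$ is a union of at most $\tau^{-9}$ resonance sets. Step 2 bounds this loss by $\vt$. In case (a), do nothing.

Let $\nu$ be the measure now at $v$. Apply Lemma~\ref{lem:smooth} to its restriction to any measurable set $E$, and use Lemma~\ref{lem:cell}(ii). This gives
\begin{equation}\label{eq:onestep}
\int f(z)\,\nu_z(E)\,d\kappa\le(1+\vt)\,\nu(E)\int fw\,d\kappa+2\tau .
\end{equation}
In case (b) this holds for all measurable $f$ with values in $[0,1]$. In case (a) it holds for indicators of events determined by the solver's input. Indeed, each $f_\omega$ is then the indicator of at most $N2^L+2$ arcs, so $|\hat f_\omega(\xi)|\le N2^L/|\xi|$. Every $\xi\in\Xi(f)$ therefore has $|\xi|\le e^{(K+1)n}$, and so $\nu(R_\xi)=0$.

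\emph{(3)} In case (b), let $\nu'_{v,z}$ be given by Lemma~\ref{lem:jump}, which loses at most $2\vt$. In case (a), let $\nu'_{v,z}=\nu_z$.

\emph{(4)} Define the new measures by
\begin{equation}\label{eq:merge}
\rho_{k+1}(v')\,\nu_{k+1,v'}=\sum_v\rho_k(v)\int_{\Gamma_{k+1}(v,z)=v'}\nu'_{v,z}\,d\kappa(z),
\end{equation}
and rescale to mass $1$ any measure whose mass exceeds $1$. Since $w>0$, the right side vanishes whenever $\rho_{k+1}(v')=0$. If $U$ is the set of rescaled states, the loss is
\[
\sum_v\rho_k(v)\int_{\Gamma_{k+1}(v,z)\in U}\big(|\nu'_{v,z}|-w(z)\big)\,d\kappa\le\vt+2\tau,
\]
by~\eqref{eq:onestep} with $E=\T^n$.

These operations preserve~\eqref{eq:inv}. Together they lose at most $5\vt$ per row.

\textbf{Step 2: the solver does not find resonances.} This step concerns case (b). Fix any union $E$ of at most $\tau^{-9}$ sets $R_\xi$ with $|\xi|>N$. Put
\[
u_0=\tau^{1/4},\qquad t=\Big\lfloor\frac{\gamma n}{12\log H}\Big\rfloor,\qquad
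\Phi_k=\sum_v\rho_k(v)\big(\nu_{k,v}(E)+u_0\big)^t,
\]
where the measures are taken before operation (1). By Lemma~\ref{lem:cell}(i), $\Phi_0\le(2u_0)^t$. Deletion and rescaling can only decrease the potential. Equation~\eqref{eq:merge} expresses $\nu_{k+1,v'}$ as an average of the measures $\nu'_{v,z}/w(z)$, with weights proportional to $\rho_k(v)w(z)\,d\kappa$. By Jensen's inequality,
\[
\Phi_{k+1}\le\sum_v\rho_k(v)\int\Big(\frac{\nu'_{v,z}(E)}{w(z)}+u_0\Big)^tw(z)\,d\kappa .
\]
Fix $v$. Let $\nu$ be its measure after operation (2), let $u=\nu(E)$, and let
\[
Z=\{z:\nu_z(E)>(1+\vt)\,u\,w(z)+\tau^{1/2}\}.
\]
Taking $f=1_Z$ in~\eqref{eq:onestep} gives $\kappa(Z)\le2\tau^{1/2}$. Off $Z$, the expression raised to the power $t$ is at most
\[
(1+\vt)u+2\Lambda^4\tau^{1/2}+u_0\le(1+\vt)(u+u_0).
\]
On $Z$, Lemma~\ref{lem:jump} bounds it by $2\Lambda^4(H^2u+2\tau)+u_0\le H^3(u+u_0)$. Since $w\le\Lambda^3$, $t\le n$ and $H^{3t}\le\tau^{-1/4}$,
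\[
\Phi_{k+1}\le\big((1+\vt)^t+2\Lambda^3\tau^{1/4}\big)\Phi_k\le(1+1/\Lambda)\,\Phi_k .
\]
Thus $\Phi_k\le3(2u_0)^t$ for all $k\le m$.

The construction in Step 1 does not depend on $E$, so we may take $E=E_{k,v}$. For a state with $\rho_k(v)\ge\Lambda^{-2n}$ this gives
\[
\nu_{k,v}(E_{k,v})\le2u_0\,(3\Lambda^{2n})^{1/t}\le2\tau^{1/4}\exp\big(72C_0\gamma^{-1}\log^2\Lambda\big)\le2\tau^{1/8}\le\vt .
\]
Here we used $\log^2\Lambda\le c_0^2n$ with $c_0$ small. This is the required bound for operation (2).

\textbf{Step 3: comparison with the noisy system.} The total lost mass is at most $5\Lambda^{-3}+2e^{-2n}$. By Lemma~\ref{lem:cell}(ii), the final state on noisy samples is within $2\Lambda^{-3}$ of $\rho_m$ in total variation. Averaging over cells, the joint laws of the cell and $v_m$ in the true and noisy experiments are within $8\Lambda^{-3}$.

Let $x'$ and $x''$ be the projections onto $[-n,n]^n$ of $\hat x$ and of the center of the cell. Then $\E\|x''-\xs\|^2\le\Lambda^{-4}$. Lemma~\ref{lem:noisy} with $s=N\sigma$ therefore gives $\E\|x'-x''\|^2\ge cn^2/(n+m)$ in the noisy experiment. The quantity $\|x'-x''\|^2$ is a function of the cell and $v_m$, bounded by $4n^3$. Its expectation thus changes by at most $32n^3\Lambda^{-3}$ between the experiments. This is negligible because $n^2/(n+m)\ge1/\Lambda$. Finally, $\|\hat x-\xs\|\ge\|x'-x''\|-\|x''-\xs\|$, which completes the proof.
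\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $V$ be the column space of $A$.

\textbf{Part (a).} By Cramer's rule, $V^\perp$ contains $m-n$ linearly independent integer vectors with entries at most $\Delta=(h\sqrt n)^n$ in magnitude. The corresponding lattice vectors have norm at most $2m\Delta$. We use the following guarantee~\cite[(1.12), (1.26)]{lll}: a reduced basis can be computed in polynomial time, and if a lattice of rank $m$ contains $k$ linearly independent vectors of norm at most $X$, then the first $k$ reduced vectors have norm at most $2^{m/2}X$. So the vectors used in Algorithm~\ref{alg} have norm at most $R=2^{m/2+1}m\Delta$.

If $(u,2^Lu^T\bar b)$ has norm at most $R$, then $|u^TA\xs|\le(m+1)R2^{-L}$. When $u^TA\ne0$, the variable $u^TA\xs$ is Gaussian with variance at least $1$. A union bound shows that such a $u$ exists with probability at most $(2R+1)^m(m+1)R2^{-L}\le2^{-m}$. Otherwise the algorithm finds $V$. Since $A_{O_j}$ has rank $n$, a vector of $V$ is determined by its entries in $O_j$, and so $\hat A=A$.

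\textbf{Part (b).} Let $\Pi$ be the projection onto $V^\perp$, and let $t=2^{-n}/(5m^3)$. Say that a sign matrix $A'$ with $D\circ A'=\At$ has \emph{type} $s$ if exactly $s$ singular values of $\Pi A'$ exceed $t$.

We first show that at most $2^{(m+n)s}$ matrices have type $s$. Choose $s$ columns of maximal volume in the best rank-$s$ approximation of $\Pi A'$. By Cramer's rule, its other columns are combinations of these with coefficients in $[-1,1]$. Hence every column of $A'$ is within $(s+1)t\le mt$ of the space $U$ spanned by $V$ and the $s$ chosen columns of $A'$. There are at most $2^{ms}$ possible spaces $U$. It suffices to show, for each $U$ and $j$, that at most $2^s$ sign vectors lie within $mt$ of $U$ and match column $j$ on $O_j$.

Suppose there are more. For $l=0,\dots,s$, take two of the remaining vectors, which differ at some index $i_l$. Record their difference $d_l$, and keep the larger of the two classes defined by the sign at $i_l$. Then $d_l(i_l)=\pm2$, and $d_{l'}(i_l)=0$ for $l'>l$. Each $d_l$ vanishes on $O_j$ and is within $2mt$ of $U$. Since $\dim U/V\le s$, some combination $d=\sum_lc_ld_l$ with $\max_l|c_l|=1$ has the form $Ax+\eta$ with $\|\eta\|\le2m^2t$. Restricting to $O_j$ gives $\|x\|\le\|\eta\|$, so $\|d\|\le(m+1)\|\eta\|<2^{-n}$. On the other hand, entry $i_l$ gives $|c_l|\le\|d\|/2+\sum_{l'<l}|c_{l'}|$. Thus $|c_l|\le2^l\|d\|<1$ for every $l$, a contradiction. In particular, only $A$ has type $0$.

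Now fix $A'$ of type $s\ge1$, and let $V'$ be an $n$-dimensional space containing its columns. Since $\|A'\|\le m$, at least $s$ principal angles between $V'$ and $V$ have sine at least $t/m$. Let $\Pi'$ project onto $V'^\perp$. Principal angles are symmetric in the two spaces and $\sigma_{\min}(A)\ge1$, so $\Pi'A$ has at least $s$ singular values of size at least $t/m$. If $A'$ fits $\bar b$ as in the statement, then $\|\Pi'A\xs\|\le2\sqrt m\,2^{-L}$. This has probability at most $(2m^{3/2}2^{-L}/t)^s$. The total failure probability is therefore at most
\[
\sum_{s\ge1}\big(10\,m^{9/2}\,2^{m+2n-L}\big)^s\le2^{-m}.
\]

\textbf{Random sign systems.} In (a), Chernoff's bound gives $|O_j|\ge(1+\delta/2)n$ for all $j$ with probability $1-e^{-cn}$. The count of sign vectors in Lemma~\ref{lem:rows} shows that $A_{O_j}$ has dependent columns with probability at most $2^{n-|O_j|}$. In (b), we similarly have $|O_j|\ge pm/2$. A random $k\times n$ sign matrix satisfies $\sigma_{\min}\ge\sqrt k-C\sqrt n$ with probability at least $1-2e^{-n}$~\cite[Theorem 4.6.1]{ver}. A union bound over $j$ finishes both cases.
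\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Theorem~\ref{thm:lower}(a) gives the lower bound $\Omega(n/\epsilon)$. A solver with $Cn^2$ bits can store the $O(n)$ rows required by Theorem~\ref{thm:exact}(b), with right hand sides clipped to $[-n^2,n^2]$. It recovers $A$ and outputs the projection of $A^\dagger\bar b$ onto the ball $\mathcal W$ of radius $2\sqrt n$. Its error is at most $e^{-cn}$.

It remains to implement mSGD in finite memory. Use~\eqref{eq:msgd} with $x_0=0$ and $\alpha_k=1/k$. After each projection onto $\mathcal W$, round each coordinate randomly and without bias to a neighboring multiple of $1/m$. The state takes $O(n\log(nm))$ bits. Suppose $m\le2^L$ and condition on $\xs\in\mathcal W$. Since $\E A_k^TA_k=I$, the unbiasedness of mSGD~\cite[Lemma 2]{mn} gives $\E g_k(x)=x-\xs$, up to a rounding error of norm at most $\sqrt n\,2^{-L}/p$. Also $\E\|g_k(x)\|^2\le Cn^2$ for $\|x\|\le3\sqrt n$. Expanding the square shows that $e_k=\E\|x_k-\xs\|^2$ satisfies
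\[
e_k\le(1-2/k)\,e_{k-1}+Cn^2/k^2 .
\]
By induction, $e_k\le Cn^2/k$. The event $\xs\notin\mathcal W$ adds at most $e^{-cn}$ to the error. So $O(n/\epsilon)$ rows suffice.
\end{proof}

\end{document}
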